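# The price of correct supervision: requirement layers are as hard as variable elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requirement layer corrects the output of a neural network so that it satisfies a set of propositional requirements. The CCN⁺ framework asks for three things: the predictions satisfy the requirements, the gradients never point away from the ground truth, and the loss gives credit for the predictions that the layer gets right. It builds its layer by variable elimination, at a cost exponential in the treewidth of the requirements. In this paper, we show that no other design avoids this cost, among layers that read one score per label. Any two of the three properties can be had at linear size. With all three, the worst-case circuit size of the smallest layer equals that of variable elimination, up to a constant factor in the treewidth and polynomial factors in the size. This equivalence is unconditional. It yields a dichotomy for finite Boolean constraint languages with unit clauses: Horn, dual Horn, 2-CNF and affine requirements have polynomial-size layers, and any other language has them if and only if NP ⊆ P/poly. Under the non-uniform exponential time hypothesis, those other languages do not even have layers of size $2^{o(w/\log w)}$ times a polynomial at treewidth $w$. The proof uses error-correcting codes and secret sharing to build requirements for which every subset-minimal correction solves a prescribed satisfiability instance.

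**Keywords:** Machine learning with requirements; Neuro-symbolic AI; Knowledge compilation; Constraint satisfaction; Treewidth

## 1. Introduction

Many applications of neural networks come with requirements that every prediction has to meet. A direct way to meet them is to end the network with a layer that only returns admissible predictions. Such layers were developed for label hierarchies [2], then for logic rules [3], and now exist for all of propositional logic [1,4,5,6]. The general ones can be exponentially large. For CCN⁺ [1] and the recent Casper [6], both built by variable elimination, the known bound is exponential in the induced width of the requirements. Giunchiglia et al. [1] close their paper by asking how the label ordering can make the layer as small as possible.

Behind this question lies a more basic one: does the layer have to be large at all? The hardness of satisfiability does not answer it. The requirements are fixed and known to be consistent, they can be preprocessed for as long as we like, and the layer may choose any correction. Indeed, a layer of linear size can check the requirements and return a stored solution when the check fails. However, CCN⁺ aims at more than compliance. Its loss is designed never to push a score in the wrong direction, and to let the network *delegate* predictions to the layer. We call a layer *trainable* if it guarantees compliance and admits a loss with these two properties (Section 2).

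In this paper, we characterize the worst-case size of trainable layers, over all architectures that read one score per label and over all losses. Our contributions are the following.

- **Variable elimination cannot be bypassed.** Trainable layers for requirements of treewidth $w$ can be built from circuits that project formulas of treewidth $w$ onto $w+1$ variables. Conversely, every such projection can be computed by any trainable layer for a suitable set of requirements of treewidth $O(w)$ and polynomial size (Theorem 3). No complexity assumption is needed.
- **A dichotomy.** Consider a finite Boolean constraint language, with unit clauses allowed. If it is Horn, dual Horn, 2-CNF or affine, it has trainable layers of polynomial size. Otherwise, it has them if and only if NP ⊆ P/poly (Corollary 3.1).
- **The exponential dependence on the width is necessary.** For the remaining languages, the non-uniform exponential time hypothesis rules out the exponent $o(w/\log w)$. The exponent $o(w)$ is ruled out if inverting quadratic maps requires exponential circuits (Corollary 3.2).
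- **Small layers fail by a wide margin.** For the same languages, unless NP ⊆ P/poly, compliant layers of polynomial size must sometimes overturn a quarter of the $n$ labels when $n^\varepsilon$ of those changes would suffice (Corollary 3.3).

The lower bounds all follow from one reduction (Theorem 2). It shows that finding *any* subset-minimal correction for a *fixed* set of requirements is as hard as satisfiability. To our knowledge, earlier lower bounds restrict the representation or prescribe which correction is returned, or else they treat the formula as part of the input.

Section 2 fixes the notation, and Section 3 studies and constructs trainable layers. Section 4 contains the reduction, and Section 5 its consequences. We discuss related work in Section 6 and conclude in Section 7.

## 2. Preliminaries and notation

Let $\Pi$ be a consistent set of clauses over labels $A_1,\dots,A_n$. A vector $y\in\{0,1\}^n$ is *admissible* if it satisfies $\Pi$. The *size* $|\Pi|$ is the number of labels plus the number of literal occurrences. The *interaction graph* joins two labels when they occur in a common clause. The *width* of $\Pi$ is the treewidth of this graph, which equals its minimum induced width over all orderings.

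A network returns a vector $h\in[0,1]^n$ of scores. As in [1], no score equals the threshold $1/2$. A *layer* maps $h$ to another such vector, and thresholding the result gives the *prediction* $\mathrm{pred}(h)\in\{0,1\}^n$. A *loss* assigns a value $\mathcal L(h,y)\in[0,\infty]$ to scores $h$ and an admissible ground truth $y$. We consider three properties.

- **(C) Coherence.** $\mathrm{pred}(h)$ is admissible for every $h$.
- **(S) Correct supervision.** If $|h'_i-y_i|\le|h_i-y_i|$ for all $i$, then $\mathcal L(h',y)\le\mathcal L(h,y)$.
- **(D) Delegation.** If $\mathrm{pred}(h)=y$, then $\mathcal L(h,y)<\mathcal L(y',y)$ for every admissible $y'\neq y$.

Property (C) is the subject of Theorem 1 in [1]. Property (S) is the derivative-free form of Theorem 3 in [1], according to which $\partial\mathcal L/\partial h_i\le0$ when $y_i=1$ and $\partial\mathcal L/\partial h_i\ge0$ when $y_i=0$. Property (D) is our formalization of delegation, which [1] describes informally. It only asks that a correct prediction cost less than scores that are fully confident in a wrong admissible answer. For losses of cross-entropy type, the latter cost is infinite.

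A layer is *trainable* if it satisfies (C) and some loss satisfies (S) and (D). Our lower bounds place no restriction on how that loss is computed.

The *size of a layer* is the size of the smallest Boolean circuit that computes $\mathrm{pred}$ on $\{0,1\}^n$, using constants, NOT, and binary AND and OR. Lower bounds on this size apply, with polynomial overhead, to any method of computing the prediction from precomputed data. The layers that we construct are circuits over $\min$, $\max$ and $1-(\cdot)$, like that of CCN⁺. Thresholding turns these three operations into AND, OR and NOT, so such a circuit and its Boolean counterpart make the same predictions.[^1]

A *language* $\Gamma$ is a finite set of Boolean relations, each written as a fixed set of clauses. We say that $\Pi$ is *over* $\Gamma$ if it consists of unit clauses and of relations of $\Gamma$ applied to labels, possibly repeated. A *polymorphism* of $\Gamma$ is a Boolean function that preserves every relation of $\Gamma$ when applied coordinatewise to its tuples. The language is *Schaefer* if AND, OR, ternary majority or ternary parity is a polymorphism. These are the Horn, dual Horn, 2-CNF and affine languages, respectively. We use the following classical result [8,9] (see also [10]).

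**Fact 1.** *If $\Gamma$ is Schaefer, satisfiability of sets over $\Gamma$ is decidable in polynomial time. Otherwise, every polymorphism $f$ of $\Gamma$ with $f(0,\dots,0)=0$ and $f(1,\dots,1)=1$ returns one fixed argument.*

For instance, the language consisting of the mutual exclusion $\neg A\vee\neg B$ and the clause $A\vee B\vee C$ is not Schaefer.

[^1]: If the scores cannot reach $0$ and $1$, fix $0<\delta<1/2$ and use $\delta$ and $1-\delta$ for the Boolean inputs in (D) and in the definition of size. The lower bounds are unchanged.

## 3. Trainable layers

### 3.1. Basic case

We first observe that any two of the three properties are cheap. Fix an admissible $y^*$, let $\Pi(h)$ be the value of $\Pi$ computed with $\min$, $\max$ and $1-(\cdot)$, and define

$$\mathrm{ReqL}_i=\max\big(\min(\Pi(h),h_i),\ \min(1-\Pi(h),y^*_i)\big).\tag{1}$$

This is Löwenheim's formula for solving Boolean equations (see [11]). It has size $O(|\Pi|)$. It keeps the thresholded scores when they are admissible and predicts $y^*$ otherwise. Then:

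1. layer (1) with binary cross-entropy on $h$ satisfies (C) and (S);
2. layer (1) with binary cross-entropy on its output satisfies (C) and (D);
3. the identity layer with binary cross-entropy satisfies (S) and (D).

**Example 1.** Let $\Pi=\{A_1\vee A_2\}$ and $y^*=(1,1)$. Layer (1) predicts $y^*$ on $h=(0,0)$. Suppose that the ground truth is $y^*$, and raise the first score to $1$. The scores have improved, but the prediction is now $(1,0)$, which is wrong. Property (S) forbids the loss to increase, while (D) demands that it does. Hence no loss makes this layer trainable.

The obstruction is general. For Boolean vectors, we say that $y'$ is *between* $h$ and $y$ if $y'_i\in\{h_i,y_i\}$ for all $i$. An admissible $y$ is a *minimal repair* of $h$ if no other admissible vector lies between $h$ and $y$. This is the Boolean case of the notion of optimality in [12].

**Lemma 1.** *If a layer is trainable, then $\mathrm{pred}(h)$ is a minimal repair of $h$ for every $h\in\{0,1\}^n$.*

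**Proof.** Let $y=\mathrm{pred}(h)$, which is admissible by (C). If an admissible $y'\ne y$ lies between $h$ and $y$, then (S) gives $\mathcal L(y',y)\le\mathcal L(h,y)$. This contradicts (D). □

### 3.2. General case

We now build a trainable layer for an arbitrary $\Pi$. Fix the ordering $A_1,\dots,A_n$, and call an assignment to an initial segment *extendable* if some admissible vector begins with it. *Extension tests* are Boolean circuits $e_i^b$, for $i\le n$ and $b\in\{0,1\}$, with the following property: for every extendable $a\in\{0,1\}^{i-1}$, we have $e_i^b(a)=1$ if and only if $(a,b)$ is extendable. Reading the tests as circuits over $\min$, $\max$ and $1-(\cdot)$, define

$$\mathrm{ReqL}_i=\min\Big(\max\big(h_i,\ 1-e_i^0(\mathrm{ReqL}_{<i})\big),\ e_i^1(\mathrm{ReqL}_{<i})\Big).\tag{2}$$

The index $i$ is *free* for an admissible $y$ if $e_i^0(y_{<i})=e_i^1(y_{<i})=1$. Define

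$$\mathcal L(h,y)=\sum_{i\text{ free for }y}\big(-y_i\ln h_i-(1-y_i)\ln(1-h_i)\big).\tag{3}$$

Layer (2) is that of CCN⁺ with arbitrary tests in place of rules, and it makes the same predictions. Loss (3) is the Boolean case of the masked loss used with constrained decoding [13].

**Theorem 1.** *Given extension tests of total size $s$, layer (2) has size at most $s+3n$, and together with loss (3) it satisfies (C), (S) and (D).*

**Proof.** Suppose that the first $i-1$ predictions are extendable. If both values of $A_i$ extend them, (2) predicts the thresholded $h_i$. If only one does, (2) predicts that value. Induction gives (C).

It also shows that $\mathrm{pred}(h)=y$ exactly when $h_i$ is on the side of $y_i$ at every index free for $y$. In that case, (3) is finite. If $y'\neq y$ is admissible, the first index at which they differ is free for $y$, so $\mathcal L(y',y)=\infty$. This gives (D). Finally, the free indices do not depend on $h$, which gives (S). □

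**Remark.** We use (3) because the loss printed in Equation (18) of [1] does not always satisfy (S). Take the rules $A_1\to A_2$ and $A_2\to A_3$, with $y=(0,1,1)$ and $h=(0.4,0.2,0.1)$. Near $h$, that loss equals $-\ln(1-h_1)-\ln h_2-\ln h_1$, whose derivative in $h_1$ is negative although $y_1=0$. Loss (3) provides the intended guarantee for the CCN⁺ layer.

## 4. Solving formulas with minimal repairs

Let $\varphi$ be a set of clauses and $X$ a subset of its variables. We want one set of requirements $\Pi$, and for each assignment $x$ to $X$ a vector $\mathrm{Enc}(x)$. Whenever $x$ extends to a model of $\varphi$, every minimal repair of $\mathrm{Enc}(x)$ should reveal such a model.

### 4.1. Basic case

The usual encoding of satisfiability does not achieve this.

**Example 2.** Take a circuit that checks whether an assignment satisfies a given 3-CNF formula. Introduce a label for each input and each gate, and require the gates to be consistent with the inputs. Deciding whether a partial assignment is extendable is then NP-hard, since we can fix the formula and set the output gate to true. Nevertheless, ordering the inputs first gives a trainable layer of linear size. That layer simply overturns the output gate.

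We thus have to stop the layer from changing the question. This is easy if we allow exponentially many labels.

**Example 3.** For each *key* $\gamma\in\{0,1\}^X$, variable $v$ of $\varphi$ and bit $\beta$, introduce a label meaning "the key is $\gamma$ and $v=\beta$". The admissible vectors are those that describe one key and one model of $\varphi$ extending it. Let $\mathrm{Enc}(x)$ turn on exactly the labels with key $x$.

A repair with a wrong key disagrees with $\mathrm{Enc}(x)$ on every label that it turns on, and on every label with key $x$. If $x$ extends to a model, switching to that model undoes some changes and makes no new ones. Hence every minimal repair has key $x$.

To reach polynomial size, we encode $x$ with an error-correcting code and give one ternary symbol of the codeword to each of $M$ *parties*. Each label mentions the symbols of at most two parties. A wrong key then releases the variables of more than half of the parties, while the others have to keep their values. Secret sharing will ensure that the released parties can reach a model of $\varphi$ on their own.

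### 4.2. General case

Let $\varphi$ be satisfiable, of size at most $m$ and width at most $w$, where $1\le w\le m$ and $m\ge2$. Let $|X|\le w+1$, and set $k=2w+2$ and $M=20k$. We regard an assignment to $X$ as a row vector $x\in\mathbb F_3^k$, padded with zeros.

#### 4.2.1. Equations

Take a rooted tree decomposition of the interaction graph of $\varphi$, with $O(m)$ nodes and bags of size at most $w+1$. For each clause, add a leaf whose bag consists of its variables. Give each node $t$ a column vector $z_t\in\mathbb F_3^k$ of unknowns. It holds a copy of each variable in the bag and, at the leaf of a clause $l_1\vee\dots\vee l_j$, further unknowns $\pi_1,\dots,\pi_j$. The *block equations* are:

1. $\xi^2=\xi$ for every copy $\xi$;
2. $\xi=\xi'$ for copies of the same variable at adjacent nodes;
3. $\pi_i=\pi_{i-1}(1-l_i)$ for $i\le j$, and $\pi_j=0$, at the leaf of each clause, where $\pi_0=1$ and a literal stands for $\xi$ or $1-\xi$;
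4. $x_i=\xi$ for one copy $\xi$ of the $i$th variable of $X$.

For an assignment $x$, these equations are solvable exactly when $x$ extends to a model of $\varphi$, and the copies in any solution form such a model.

Next, choose a $k\times M$ matrix $G$ over $\mathbb F_3$ such that

$$xG\text{ has more than }M/2\text{ nonzero entries for every }x\ne0.\tag{4}$$

Such a matrix exists. For a uniformly random $G$ and a fixed $x\neq0$, Hoeffding's inequality bounds the probability of failure by $e^{-M/18}<3^{-k}$, and a union bound applies. Fix $H$ with $GH=I$.

Introduce a row vector $g\in\mathbb F_3^M$, called the *key*, and a column vector $u_t\in\mathbb F_3^M$ for each node. Substitute $x=gH$ and $z_t=Gu_t$ in the block equations. Add the $M$ equations $g=gHG$, which say that $g$ is a codeword.

Each resulting equation has the form $E=0$ with $E$ of degree at most two. We attach it to a node $t$ so that it involves only $g$, $u_t$ and $u_{t'}$, where $t'$ is the parent of $t$ (or $t$ itself at the root). We also attach the equation $0=0$ to every node.

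#### 4.2.2. Shares

Party $p\in\{1,\dots,M\}$ owns $g_p$ and the entries $u_{t,p}$. Every monomial of $E$ involves at most two parties. We can therefore write $E=\sum_{p<q}E_{pq}$, where $E_{pq}$ involves only variables of $p$ and $q$.

For each equation $E$, party $p$ also owns *shares* $a_{pq}$, for $q\neq p$, and *running sums* $s_{p,0},\dots,s_{p,M}$. We omit the index $E$ and read $a_{pp}$ as $0$. The system $\Sigma$ consists of the following constraints over $\mathbb F_3$, for every $E$:

$$a_{pq}+a_{qp}=E_{pq}\qquad(p<q),\tag{5}$$

$$s_{p,0}=0,\qquad s_{p,q}=s_{p,q-1}+a_{pq}\quad(1\le q\le M),\qquad s_{p,M}=0.\tag{6}$$

The *scope* of (5) consists of its two shares and the entries of $g,u_t,u_{t'}$ owned by $p$ and $q$. The scope of a constraint in (6) consists of its variables and $g_p$. Thus every scope has at most eight variables, owned by at most two parties, and includes the key symbols of those parties. Every variable lies in some scope.

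**Lemma 2.** *The system $\Sigma$ has $O(m^4)$ constraints and the following properties.*

1. *In every solution, $g$ is a codeword, and the vectors $Gu_t$ solve the block equations for $x=gH$.*
2. *There is a tree decomposition with bags of size at most $4M+4$ in which every scope lies in a bag.*

**Proof.** There are $O(mw)$ equations, each with $O(M^2)$ constraints. By (6), the shares of each party sum to zero. Summing (5) over all pairs then gives $E=0$, which proves item 1.

For item 2, start from the tree of Section 4.2.1, and put $g,u_t,u_{t'}$ in the bag of $t$. For each equation attached to $t$, hang from $t$ a path with one node for each pair $p\le q$, in lexicographic order. The bag of $(p,q)$ contains the bag of $t$, the latest running sum of every party (initially the sum with index $0$), and the new variables $a_{pq},a_{qp},s_{p,q},s_{q,p}$.

In this order, every party meets its partners in the sequence $1,\dots,M$. So the latest sums of $p$ and $q$ at that node are $s_{p,q-1}$ and $s_{q,p-1}$. Hence all scopes are covered, and each variable occupies a connected set of bags. □

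The next lemma is the central step. It says that a solution with a wrong key can be corrected without touching the parties whose key symbol was right.

**Lemma 3.** *Let $x$ extend to a model of $\varphi$, and let $g^*=xG$. Then $\Sigma$ has a solution with key $g^*$. Moreover, for every solution $\sigma$ with key $g\neq g^*$, there is a solution $\sigma'$ with key $g^*$ that agrees with $\sigma$ on all the variables of every party $p$ with $g_p=g^*_p$.*

**Proof.** Let $F=\{p:g_p=g^*_p\}$. For the first claim, take $F=\emptyset$ in what follows. Since $g-g^*$ is a nonzero codeword, (4) gives $|F|<M/2$. The columns of $G$ outside $F$ span $\mathbb F_3^k$. Otherwise some nonzero row vector would be orthogonal to all of them, and its codeword would be supported on $F$, contradicting (4).

Let $(z_t)_t$ solve the block equations for $x$. Give $\sigma'$ the key $g^*$, and copy from $\sigma$ all the variables of the parties in $F$. For each $t$, choose the entries of $u_t$ outside $F$ so that $Gu_t=z_t$. Now every polynomial $E$ vanishes.

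It remains to choose the shares, separately for each $E$. Fix a party $r\notin F$.

1. For $p,q\in F$, constraint (5) already holds, because none of its variables has changed.
2. For $p\in F$ and $q\notin F$, choose $a_{qp}$ so that (5) holds.
3. For $p<q$ both outside $F\cup\{r\}$, set $a_{pq}=0$ and $a_{qp}=E_{pq}$.
4. For $p\notin F\cup\{r\}$, choose $a_{pr}$ so that the shares of $p$ sum to zero. Then choose $a_{rp}$ so that (5) holds.

All constraints (5) now hold, so the sum of all shares is $E=0$. The shares of every party other than $r$ sum to zero, and hence so do those of $r$. Defining the running sums of the parties outside $F$ from their shares satisfies (6). □

#### 4.2.3. Labels

We now describe the solutions of $\Sigma$ with Boolean labels. Every label counts in the definition of a minimal repair, including the auxiliary ones. So we must choose them in such a way that passing from $\sigma$ to $\sigma'$ never moves a label away from $\mathrm{Enc}(x)$.

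For a constraint $C$ of $\Sigma$, let $T_C$ be the set of assignments to its scope that satisfy it. The *local key* of $\alpha\in T_C$ is its restriction to the key symbols. A set $Z\subseteq T_C$ is *guarded* by a set $\mathcal G$ of local keys if

$$Z=\{\alpha\in T_C:\ \text{the local key of }\alpha\text{ is in }\mathcal G,\text{ and }\psi(\alpha)\},\tag{7}$$

where the condition $\psi$ depends only on the variables of those parties whose key symbol is constant on $\mathcal G$. The following sets are guarded:

- the set $T_C$ itself;
- the set $Z_{C,v,\gamma,\beta}=\{\alpha\in T_C:g_p=\gamma,\ v=\beta\}$, where $v$ is a variable of the scope, $p$ is its owner, and $\gamma,\beta\in\mathbb F_3$;
- any set whose elements all have the same local key.

A guarded set with at least two elements splits into two nonempty guarded sets. If two of its elements have different local keys, split $\mathcal G$ so as to separate them. Otherwise, any split works.

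Starting from $T_C$ and the nonempty sets $Z_{C,v,\gamma,\beta}$, split repeatedly until only singletons remain. Introduce a label $A_{C,Z}$ for each set $Z$ met in this process, and fix one representation (7) of $Z$. This gives $O(1)$ labels per constraint. Introduce also a label $O$, and let $A_{C,\emptyset}$ stand for $O$. For each variable $v$ of $\Sigma$ and $\gamma,\beta\in\mathbb F_3$, introduce a label $B_{v,\gamma,\beta}$. Finally, introduce $\rho$ *duplicates* of each of the $3M$ labels $B_{g_p,\gamma,\gamma}$, where $\rho$ is chosen below.

We impose the unit clauses $\neg O$ and $A_{C,T_C}$, and the following *sums*, read over the integers:

- $A_{C,Z}=A_{C,Z_1}+A_{C,Z_2}$, for each split of $Z$ into $Z_1$ and $Z_2$;
- $B_{v,\gamma,\beta}=A_{C,Z_{C,v,\gamma,\beta}}+O$, for each $C$ with $v$ in its scope;
- $B'=B_{g_p,\gamma,\gamma}+O$, for each duplicate $B'$ of $B_{g_p,\gamma,\gamma}$.

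Every label occurs in some sum. Define $h=\mathrm{Enc}(x)$ from $g^*=xG$ as follows:

- on $A_{C,Z}$, it is $1$ exactly when the restriction of $g^*$ to the parties of $C$ lies in the guard of $Z$;
- on $B_{v,\gamma,\beta}$ and its duplicates, it is $1$ exactly when $g^*_p=\gamma$, where $p$ owns $v$;
- on $O$, it is $0$.

**Lemma 4.** *The assignments that satisfy these unit clauses and sums correspond bijectively to the solutions of $\Sigma$. If $y$ and $y'$ correspond to solutions $\sigma$ and $\sigma'$ as in Lemma 3, then $y'$ is between $\mathrm{Enc}(x)$ and $y$.*

**Proof.** By induction on $|Z|$, the sums force $A_{C,Z}=\sum_{\alpha\in Z}A_{C,\{\alpha\}}$. Since $A_{C,T_C}=1$, exactly one singleton $\{\alpha_C\}$ has its label true, and $A_{C,Z}$ indicates whether $\alpha_C\in Z$. The labels $B_{v,\gamma,\beta}$ force the assignments $\alpha_C$ to agree on shared variables, so these form a solution of $\Sigma$. Conversely, each solution determines all the labels in this way, and satisfies the unit clauses and sums.

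For the second claim, consider a label $A_{C,Z}$ with guard $\mathcal G$.

- Suppose that $h$ is $0$ on it. The local key of $\sigma'$ is then not in $\mathcal G$, so $y'$ is $0$ and agrees with $h$.
- Suppose that $h$ is $1$ and $y$ is $0$. Then either value of $y'$ is allowed.
- Suppose that both are $1$. The local keys of $\sigma$ and $\sigma'$ then both lie in $\mathcal G$. So every party on which $\psi$ depends has the same key symbol in $\sigma$ and $\sigma'$. By Lemma 3, its variables are unchanged. Hence $\psi$ still holds, and $y'$ is $1$.

The same argument applies to $B_{v,\gamma,\beta}$ and its duplicates, with guard $g_p=\gamma$ and condition $v=\beta$. The label $O$ never changes. □

#### 4.2.4. Requirements

Let $\Gamma$ be a language that is not Schaefer. We express the sums over $\Gamma$ with no new labels other than complements, using the indicator construction of [14].

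Add a label $\bar L$ for every label $L$, and the unit clause $\bar O$. For each sum $L_3=L_1+L_2$, name eight labels as follows:

| $D_{000}$ | $D_{010}$ | $D_{001}$ | $D_{011}$ | $D_{111}$ | $D_{101}$ | $D_{110}$ | $D_{100}$ |
|---|---|---|---|---|---|---|---|
| $O$ | $L_1$ | $L_2$ | $L_3$ | $\bar O$ | $\bar L_1$ | $\bar L_2$ | $\bar L_3$ |

For every relation $R\in\Gamma$, of arity $j$, and every three tuples $\tau^1,\tau^2,\tau^3\in R$, impose

$$R(D_{b_1},\dots,D_{b_j}),\qquad\text{where } b_i=(\tau^1_i,\tau^2_i,\tau^3_i).\tag{8}$$

Let $\Pi$ consist of all the unit clauses and all the requirements (8).

An assignment satisfies the requirements (8) of a sum exactly when the function $b\mapsto D_b$ is a polymorphism of $\Gamma$. By the unit clauses and Fact 1, this function must return its first, second or third argument, and each of these is a polymorphism. The three cases give $(L_1,L_2,L_3)=(0,0,0)$, $(1,0,1)$ and $(0,1,1)$, always with $\bar L_i=1-L_i$. So (8) expresses exactly the sum and the complements.

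We extend $\mathrm{Enc}(x)$ by giving $\bar L$ the opposite value to $L$. Lemma 4 then holds for the admissible vectors of $\Pi$.

We state the result in a quantitative form. Call an admissible $y\in\{0,1\}^n$ *$\varepsilon$-wasteful* for $h$ if some admissible $y'$ between $h$ and $y$ differs from $h$ on at most $n^\varepsilon$ labels, and from $y$ on at least $n/4$ labels. A minimal repair is never wasteful.

**Theorem 2.** *Let $\Gamma$ be a language that is not Schaefer, and let $0<\varepsilon\le1$. There is a constant $c$ with the following property. Let $\varphi$ be a satisfiable set of clauses of size at most $m$ and width at most $w$, where $1\le w\le m$ and $m\ge2$. Let $X$ be a set of at most $w+1$ of its variables. Then there are a consistent $\Pi$ over $\Gamma$, of size at most $m^c$ and width at most $cw$, and circuits $\mathrm{Enc}$ and $\mathrm{Dec}$ of size at most $m^c$, such that the following holds. If $x\in\{0,1\}^X$ extends to a model of $\varphi$, then for every admissible $y$,*

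1. *$\mathrm{Dec}(y)$ is a model of $\varphi$ that extends $x$, or*
2. *$y$ is $\varepsilon$-wasteful for $\mathrm{Enc}(x)$.*

*In particular, item 1 holds for every minimal repair of $\mathrm{Enc}(x)$.*

**Proof.** Use the construction above. Let $n_0$ be the number of labels other than the duplicates and their complements, and set $\rho=\lceil n_0^{1/\varepsilon}\rceil$. The total number of labels is $n=n_0+6M\rho\le7M\rho$. The size of $\Pi$ is polynomial in $m$, and $\Pi$ is consistent by Lemmas 3 and 4.

To bound the width, take the decomposition of Lemma 2. Replace each variable by its nine labels $B_{v,\gamma,\beta}$ and their complements, and add $O$ and $\bar O$ to every bag. For each constraint $C$, attach a leaf to a bag that covers its scope. The leaf holds the $O(1)$ labels that occur in the sums of $C$, and their complements. Attach a similar leaf for each duplicate. The bags have size $O(M)=O(w)$.

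The circuit $\mathrm{Enc}$ computes $xG$, and then each output from at most two of its symbols. The circuit $\mathrm{Dec}$ reads the vectors $u_t$ from the labels $B_{v,\gamma,\beta}$, computes $Gu_t$, and returns one copy of each variable of $\varphi$. Both have polynomial size.

Let $y$ be admissible, and let $\sigma$ be the corresponding solution of $\Sigma$, with key $g$. If $g=xG$, then $gH=x$, and Lemma 2 gives item 1.

Otherwise, Lemmas 3 and 4 give an admissible $y'$ with key $xG$ that lies between $\mathrm{Enc}(x)$ and $y$. It agrees with $\mathrm{Enc}(x)$ on all duplicates and their complements, so the two differ on at most $n_0\le n^\varepsilon$ labels. The keys of $y$ and $y'$ differ at more than $M/2$ parties. Each such party contributes $2\rho$ duplicates and $2\rho$ complements on which $y$ and $y'$ differ. Their total exceeds $2M\rho\ge n/4$, which gives item 2. □

## 5. The size of the smallest layer

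The *projection* of a set of clauses $\varphi$ onto a set $X$ of its variables is the Boolean function that tells whether an assignment to $X$ extends to a model. Variable elimination computes such projections, one for each label. We compare two quantities.

- $\mathrm{Elim}(w,m)$ is the largest circuit complexity of a projection of a set of clauses, of size at most $m$ and width at most $w$, onto at most $w+1$ variables. Tabulating the projection gives $\mathrm{Elim}(w,m)=O(2^w)$.
- $\mathrm{Lay}_\Gamma(w,m)$ is the largest size of a smallest trainable layer, over all consistent $\Pi$ over $\Gamma$ of size at most $m$ and width at most $w$.

**Theorem 3.** *For every language $\Gamma$ that is not Schaefer, there is a constant $c$ such that, for all $m\ge2$ and $1\le w\le m$,*

$$\mathrm{Lay}_\Gamma(w,m)\le m\,\big(2\,\mathrm{Elim}(w,m)+3\big)\qquad\text{and}\qquad\mathrm{Elim}(w,m)\le\mathrm{Lay}_\Gamma(cw,m^c)+m^c.$$

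*The upper bound on the layer size holds for arbitrary consistent sets of clauses.*

**Proof.** For the first inequality, take an ordering of induced width at most $w$. Let $K_i$ be the component of $A_i$ in the interaction graph restricted to $A_i,\dots,A_n$. Let $N_i$ be the set of earlier labels adjacent to $K_i$. These are the earlier neighbours of $A_i$ in the induced graph, so $|N_i|\le w$.

Let $\varphi_i$ consist of the clauses that contain a label of $K_i$. They mention only labels in $K_i\cup N_i$, and no other clause mentions $K_i$. Hence, for an extendable $a\in\{0,1\}^{i-1}$, the assignment $(a,b)$ is extendable exactly when its restriction to $N_i\cup\{A_i\}$ extends to a model of $\varphi_i$. The projections of the sets $\varphi_i$ thus give $2n$ extension tests, each of size at most $\mathrm{Elim}(w,m)$. Now apply Theorem 1.

For the second inequality, let $\varphi$ and $X$ be given. If $\varphi$ is unsatisfiable, its projection is constant. Otherwise, apply Theorem 2 with $\varepsilon=1$, and take a smallest trainable layer for $\Pi$. On input $x$, compute $\mathrm{Dec}(\mathrm{pred}(\mathrm{Enc}(x)))$ and check whether it is a model of $\varphi$ extending $x$. By Lemma 1 and Theorem 2, the check succeeds exactly when such a model exists. Enlarging $c$ accounts for the cost of $\mathrm{Enc}$, $\mathrm{Dec}$ and the check. □

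For the corollaries, we use a standard universal formula $U_{\nu,r}$ for 3-SAT with $\nu$ variables and $r$ clauses. Each of the $3r$ literal positions has $\lceil\log_2 2\nu\rceil$ variables in $X$ that name a literal, and one flag. The clauses say that each input clause has a flagged position, and that a flagged position naming a literal $l$ implies $l$.

The formula $U_{\nu,r}$ is satisfiable and has polynomial size. It has $O(\nu+r\log\nu)$ variables, and we take $w$ to be their number. Its projection onto $X$ decides 3-SAT.

**Corollary 3.1.** *Let $\Gamma$ be a language.*

1. *If $\Gamma$ is Schaefer, then for every consistent $\Pi$ over $\Gamma$ and every label ordering, a layer and a loss satisfying (C), (S) and (D) can be built in polynomial time.*
2. *Otherwise, the consistent sets over $\Gamma$ have trainable layers of polynomial size if and only if* NP ⊆ P/poly.

**Proof.** Extendability is satisfiability with added unit clauses. If $\Gamma$ is Schaefer, Fact 1 gives extension tests that can be built in polynomial time. If NP ⊆ P/poly, tests of polynomial size exist for every $\Gamma$. In both cases, Theorem 1 applies. Conversely, suppose that $\Gamma$ is not Schaefer and has trainable layers of polynomial size. By Theorem 3, so do the projections of $U_{\nu,r}$ have circuits of polynomial size, and hence NP ⊆ P/poly. □

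Item 1 holds for orderings on which the rules of CCN⁺ are exponentially many. For example, express $A_1\oplus\dots\oplus A_j=0$ with ternary parity constraints on partial sums, and order the partial sums last. Directional resolution then produces $2^{j-1}$ rules for $A_j$, while (2) makes the same predictions at polynomial size.

The *non-uniform exponential time hypothesis* (ETH) states that, for some constants $d$ and $\delta>0$, 3-SAT with $\nu$ variables and $d\nu$ clauses has no circuits of size $O(2^{\delta\nu})$ (see [15]).

**Corollary 3.2.** *Let $\Gamma$ be a language that is not Schaefer, and consider the consistent sets $\Pi$ over $\Gamma$, of width $w$.*

1. *Under non-uniform ETH, they do not all have trainable layers of size $2^{o(w/\log w)}|\Pi|^{O(1)}$.*
2. *Suppose that some family of quadratic maps $Q_\nu:\mathbb F_2^\nu\to\mathbb F_2^\nu$ requires circuits of size $2^{\Omega(\nu)}$ to find preimages. Then they do not all have trainable layers of size $2^{o(w)}|\Pi|^{O(1)}$.*

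**Proof.** For item 1, apply Theorem 3 to $U_{\nu,d\nu}$. Here $w=O(\nu\log\nu)$, so such layers would give circuits of size $2^{o(\nu)}$ for 3-SAT.

For item 2, express $Q_\nu(z)=x$ in clauses, adding the monomials of each coordinate one at a time with auxiliary variables for the partial sums. This gives a satisfiable $\varphi$ of polynomial size and width $2\nu+O(1)$. Let $X$ consist of the variables $x$. By Lemma 1 and Theorem 2, such layers would find preimages with circuits of size $2^{o(\nu)}$. □

The last corollary makes no assumption on the loss.

**Corollary 3.3.** *Assume* NP ⊄ P/poly. *Let $\Gamma$ be a language that is not Schaefer, let $0<\varepsilon\le1$, and let $f$ be a polynomial. Then there is a consistent $\Pi$ over $\Gamma$ such that every coherent layer of size at most $f(|\Pi|)$ makes an $\varepsilon$-wasteful prediction on some Boolean input.*

**Proof.** Otherwise, each set obtained from $U_{\nu,r}$ by Theorem 2 has a coherent layer of polynomial size that is never wasteful. Composing it with $\mathrm{Enc}$ and $\mathrm{Dec}$, and checking the result, gives circuits of polynomial size for 3-SAT. □

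Consequently, a large relaxation of (D) does not help. Let $y=\mathrm{pred}(h)$ be a wasteful prediction, let $y'$ witness this, and take $y$ as the ground truth. Every loss satisfying (S) has $\mathcal L(y',y)\le\mathcal L(h,y)$. It thus rates a perfect prediction no better than scores that are confidently wrong on a quarter of the labels.

## 6. Related work

The study of correct supervision for requirement layers goes back to [2,3], and was extended to propositional logic in [1]. The layer of [1] rests on directional resolution [7]. Variable elimination has since been used for linear constraints [12], for their disjunctions [16], and for categorical variables [6]. These works give constructions and upper bounds, and the layers of [12,16] come with guarantees of minimal change. Theorem 2 shows that such a guarantee is already costly for Boolean labels, whichever minimal change is chosen. Kim [13] studies the benefits of the masked loss for training, and Gui and Shen [17] study how sequential correction propagates errors.

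Layers can also be obtained by knowledge compilation [4,5], and Ledaguenel et al. [18] map the complexity of the underlying probabilistic queries. Lower bounds exponential in the treewidth are known for specific circuit classes [19]. They do not transfer to our setting, since they hold even for monotone 2-CNF formulas of bounded degree, which have small trainable layers by Corollary 3.1.

The universal formulas of Section 5 come from the theory of compilability [20]. Hardness with preprocessing is known for prescribed tasks, such as clausal entailment [20] and finding a nearest codeword [21]. Example 2 shows why hard entailment does not imply hard minimal repair. The same is true of nearest codewords, since affine requirements have small trainable layers. Finding and recognizing minimal models has been studied with the formula as part of the input [22,23]. In Theorem 2, the formula is fixed and any minimal repair is accepted.

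Several of our tools are borrowed. Lemma 1 is an analogue of the fact that monotonicity implies Pareto efficiency in social choice [24]. Representing $z_t$ as $Gu_t$ is coset coding [25], and the shares in (5) and (6) form a Tseitin system on a complete graph [26]. Verifying a witness so that a few parties learn nothing about it is the idea behind private circuits [27] and zero-knowledge proofs from multiparty computation [28]. Section 4.2.4 is the construction of weak bases [14,29]. What we add is the use of a codeword to decide which variables a repair may change, together with the guarded labels that carry this over to every auxiliary variable at constant cost in width.

## 7. Conclusions

We have shown that the exponential size of CCN⁺ comes from asking for coherence, correct supervision and delegation together. For every finite Boolean language with unit clauses outside the Schaefer classes, no layer with these properties improves on the best circuits for variable elimination in the worst case, beyond a constant factor in the width and polynomial factors in the size. For the Schaefer classes, polynomial size is attainable under every label ordering.

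Our results concern the worst case, and layers that read one score per label. They do not cover layers with a richer input, such as the general form of [4], and they do not say which ordering gives the best accuracy. The superpolynomial lower bounds are conditional, and Corollary 3.1 shows that an unconditional one would prove NP ⊄ P/poly. It remains open to remove the factor $\log w$ under ETH alone, and to extend the dichotomy to categorical outputs and to languages without unit clauses.

## References

[1] E. Giunchiglia, A. Tatomir, M.C. Stoian, T. Lukasiewicz, CCN⁺: a neuro-symbolic framework for deep learning with requirements, Int. J. Approx. Reason. (2024) 109124.

[2] E. Giunchiglia, T. Lukasiewicz, Coherent hierarchical multi-label classification networks, in: Proceedings of NeurIPS, 2020.

[3] E. Giunchiglia, T. Lukasiewicz, Multi-label classification neural networks with hard logical constraints, J. Artif. Intell. Res. 72 (2021).

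[4] K. Ahmed, S. Teso, K. Chang, G. Van den Broeck, A. Vergari, Semantic probabilistic layers for neuro-symbolic learning, in: Proceedings of NeurIPS, 2022.

[5] N. Hoernle, R. Karampatsis, V. Belle, K. Gal, MultiplexNet: towards fully satisfied logical constraints in neural networks, in: Proceedings of AAAI, 2022.

[6] L. Konathala, L. Andolfi, E. Giunchiglia, Casper: a projection-based neurosymbolic layer for scalable & guaranteed constraint satisfaction, arXiv:2611.33527, 2026.

[7] R. Dechter, I. Rish, Directional resolution: the Davis-Putnam procedure, revisited, in: Proceedings of KR, 1994.

[8] T.J. Schaefer, The complexity of satisfiability problems, in: Proceedings of STOC, 1978.

[9] E.L. Post, The Two-Valued Iterative Systems of Mathematical Logic, Princeton University Press, 1941.

[10] H. Chen, A rendezvous of logic, complexity, and algebra, ACM Comput. Surv. 42 (2009).

[11] S. Rudeanu, Boolean Functions and Equations, North-Holland, 1974.

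[12] M.C. Stoian, S. Dyrmishi, M. Cordy, T. Lukasiewicz, E. Giunchiglia, How realistic is your synthetic data? Constraining deep generative models for tabular data, in: Proceedings of ICLR, 2024.

[13] J. Kim, Constraint-aware training, arXiv:2610.02909, 2026.

[14] P. Jeavons, D. Cohen, M. Gyssens, Closure properties of constraints, J. ACM 44 (1997).

[15] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001).

[16] M.C. Stoian, E. Giunchiglia, Beyond the convexity assumption: realistic tabular data generation under quantifier-free real linear constraints, in: Proceedings of ICLR, 2025.

[17] Z. Gui, W. Shen, How much does one wrong answer cost? Error propagation in constraint pruning with noisy LLM oracles, arXiv:2610.25739, 2026.

[18] A. Ledaguenel, C. Hudelot, M. Khouadjia, A complexity map of probabilistic reasoning for neurosymbolic classification techniques, arXiv:2404.08404, 2024.

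[19] A. Amarilli, F. Capelli, M. Monet, P. Senellart, Connecting knowledge compilation classes and width parameters, Theory Comput. Syst. 64 (2020).

[20] M. Cadoli, F.M. Donini, P. Liberatore, M. Schaerf, Preprocessing of intractable problems, Inf. Comput. 176 (2002).

[21] J. Bruck, M. Naor, The hardness of decoding linear codes with preprocessing, IEEE Trans. Inf. Theory 36 (1990).

[22] Z.-Z. Chen, S. Toda, The complexity of selecting maximal solutions, Inf. Comput. 119 (1995).

[23] L.M. Kirousis, P.G. Kolaitis, The complexity of minimal satisfiability problems, Inf. Comput. 187 (2003).

[24] E. Muller, M.A. Satterthwaite, The equivalence of strong positive association and strategy-proofness, J. Econ. Theory 14 (1977).

[25] L.H. Ozarow, A.D. Wyner, Wire-tap channel II, AT&T Bell Lab. Tech. J. 63 (1984).

[26] G.S. Tseitin, On the complexity of derivation in propositional calculus, in: Studies in Constructive Mathematics and Mathematical Logic, Part II, 1968.

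[27] Y. Ishai, A. Sahai, D. Wagner, Private circuits: securing hardware against probing attacks, in: Proceedings of CRYPTO, 2003.

[28] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, Zero-knowledge from secure multiparty computation, in: Proceedings of STOC, 2007.

[29] H. Schnoor, I. Schnoor, Partial polymorphisms and constraint satisfaction problems, in: Complexity of Constraints, LNCS, vol. 5250, 2008.
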